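# Softmax Attention as a Race: A Short Proof of the Mean-Field Risk Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-location regression is a toy task on which the risk of a softmax attention layer can be computed, in the limit of high dimension and exponentially long context. Dohmatob (2025) derived the formula from the random energy model by Laplace's method. We give a short, elementary and complete proof. Adding Gumbel noise to the attention scores turns the softmax into a maximum of independent variables. The winning token is then located by a union bound, the existence of one good token, and the completion of a square. The argument is the same on both sides of the condensation transition, and it uses no result about the random energy model. It also makes the error terms explicit. In two boundary cases the original formula needs correcting, and there we prove the right one.

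## 1 Introduction

Attention layers [Vaswani et al., 2017] let a transformer retrieve one relevant token from a long context. A quantitative account of this ability is hard to give, even for a single layer, because the normalization in the softmax ties the weight of each token to all the others. Solvable toy problems are therefore valuable.

One such problem is the *single-location regression* task of Marion et al. [2025]. The input consists of $L$ tokens $X=(x_1,\dots,x_L)$ in $\mathbb R^d$. The label depends on one secret token, and the remaining *dummy* tokens are noise. Dohmatob [2025] studies the predictor

$$\textbf{Softmax Attention:}\quad f(X;u,v)=\sum_{\ell=1}^L p_\ell\,\sigma(x_\ell^\top v),\qquad p_\ell=\frac{e^{\beta\sqrt d\,x_\ell^\top u}}{\sum_{k=1}^L e^{\beta\sqrt d\,x_k^\top u}},\tag{1}$$

where $u,v$ are unit vectors, $\beta>0$ is fixed, and $\sigma$ is a link function. The main result of that paper, its Proposition 1, gives the asymptotic output and risk of (1) when $L$ is exponential in $d$.

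**Main Contributions.**

- *A Short Proof.* We prove both formulae (Proposition 1) by following one token drawn from the attention weights. The whole proof consists of identity (8) and Appendices A and B. It needs no density of states, second moment method, Laplace integral or derivative of a free energy.
- *Explicit Errors.* The original statement uses an unspecified relation "$\simeq$". We prove it at leading order, with an exponentially small error when the secret token is retrieved, and with a vanishing relative error in the generic case when it is not.
- *The Boundary Cases.* The formulae can fail exactly at the retrieval threshold. Below the threshold, when $u\perp v$, they can miss a term of order one. We give counterexamples and correct formulae for both cases (Propositions 2 and 3).

## 2 Related Work

Marion et al. [2025] introduced the task and analyzed a pointwise substitute for the softmax. Duranthon et al. [2025] treat the softmax for sequences of bounded length.

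The closest work is [Dohmatob, 2025], to which the formulae of Proposition 1 are due. It builds on Lucibello and Mézard [2024], who compare a planted score with the free energy of a random energy model (REM), and on Zavatone-Veth and Pehlevan [2025], who found the rescaling of the argument of the link function. Its derivation replaces a random Gibbs average by an integral against a large-deviation density, without an error estimate, and evaluates that integral by Laplace's method.

The REM is due to Derrida [1981], and its free energy was established rigorously by Olivieri and Picco [1984]. The usual argument counts energy levels by first and second moments [Kistler, 2014, §1.1] and sums over them to estimate the partition function [Mézard and Montanari, 2009, Ch. 5]. The typical energy is then found by Laplace's method or by differentiating the free energy. In our proof a single inequality, (16), yields both the retrieval threshold and the typical energy.

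Among recent works, Yang [2026] proves the corresponding saturation of the attention output for linear values in fixed dimension, with no planted token. Park [2026] studies retrieval thresholds among correlated distractors through a two-level REM.

The Gumbel-max identity is classical [Gumbel, 1954; Maddison et al., 2014]. It has been used to express partition functions as maxima [Hazan and Jaakkola, 2012] and to describe softmax selection among independent candidates [Liu et al., 2026]. Exponential races also shorten proofs of coding theorems [Li and Anantharam, 2021]. Locating a maximum by optimizing over a planar region is familiar from the generalized REM [Kistler, 2014, §1.2]. Our contribution is the combination of these devices into a proof of the risk formula, which we have not seen elsewhere.

## 3 Preliminaries

### 3.1 Problem Setup

**Data Distribution.** Let $u_*,v_*$ be orthogonal unit vectors, fix $\gamma\in(0,1)$, and put $c=\sqrt{1-\gamma^2}$. The secret index $\ell_*$ is uniform on $\{1,\dots,L\}$. Given $\ell_*$, the tokens are independent, with

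$$x_{\ell_*}\sim\mathcal N(c\sqrt d\,u_*,\gamma^2I_d),\qquad x_\ell\sim\mathcal N(0,I_d)\quad(\ell\ne\ell_*).$$

The label is $y=\sigma(x_{\ell_*}^\top v_*)+\xi$, where $\xi$ is independent centered Gaussian noise. Since (1) is symmetric in the tokens, we may take $\ell_*=L$. All limits are taken as

$$d\to\infty,\qquad (\log L)/d\to\alpha\in(0,\infty).\tag{2}$$

**Risk.** Write $S=\sigma(x_L^\top v)$ for the value of the secret token and $T=\sigma(x_L^\top v_*)$ for the noiseless label. The risk is

$$R(u,v)=\mathbb E(f-y)^2-\mathbb E\xi^2=\mathbb E(f-T)^2.\tag{3}$$

**Condition 1.** *There is $m>0$ such that $\sigma(at)=a^m\sigma(t)$ for all $a>0$ and $t\in\mathbb R$.*

Such a function equals $\sigma(\pm1)|t|^m$ on the two half-lines. It is therefore continuous, and the Gaussian square-integrability also assumed by Dohmatob [2025] is automatic.

### 3.2 Notation

**Overlaps and Mean-Field Parameters.** Following Dohmatob [2025], put $\mu=u^\top u_*$, $\nu=v^\top v_*$, $\zeta=v^\top u_*$, $\rho=u^\top v$, and

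$$r=\min(\beta,\sqrt{2\alpha}),\qquad \phi=\alpha+\beta r-\frac{r^2}2,\qquad \psi=\frac\phi\beta,\tag{4}$$

$$p=\frac1{1+e^{-(c\mu-\psi)\beta d}},\qquad b=\sigma(\rho r\sqrt d).\tag{5}$$

**Auxiliary Functions.** Let $\sigma_{\gamma,\zeta,\rho}(t)=\sigma(c\zeta\sqrt d+\gamma t)-b$. For standard Gaussians $G_1,G_2$ with correlation $\nu$, set

$$\begin{aligned}H_1(\nu,\zeta,\rho)&=\mathbb E[\sigma_{\gamma,\zeta,\rho}(G_1)\,\sigma_{\gamma,\zeta,\rho}(G_2)],\\ H_2(\nu,\zeta,\rho)&=\mathbb E[\sigma_{\gamma,\zeta,\rho}(G_1)\,\sigma_{\gamma,0,\rho}(G_2)].\end{aligned}\tag{6}$$

The last two subscripts are transposed in equation (23) of that paper. Definition (6) is the one its computations use.

**Conventions.** The vectors $u,v$ are deterministic and may depend on $d$. We write $\|\cdot\|_k$ for the $L^k$ norm. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $e^{-\Omega(d)}$. Implied constants never depend on $u,v$. Almost sure statements hold for any coupling of the different dimensions.

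## 4 The Mean-Field Approximation

### 4.1 Main Idea: Equivalence to a Race Between Tokens

Let $\tau_1,\dots,\tau_L$ be standard exponential variables, independent of each other and of $X$. Define

$$t_\ell=\frac{x_\ell^\top u}{\sqrt d},\qquad s_\ell=-\frac{\log\tau_\ell}{d},\qquad J=\arg\max_{\ell\le L}\,(\beta t_\ell+s_\ell).\tag{7}$$

We call $\beta t_\ell+s_\ell$ the *score* of token $\ell$. The winner $J$ minimizes $\tau_\ell/w_\ell$, where $w_\ell=e^{\beta dt_\ell}$. Given $X$, these ratios are independent exponentials with rates $w_\ell$. Hence $\mathbb P(J=\ell\mid X)=\int_0^\infty w_\ell e^{-z\sum_kw_k}\,\mathrm dz=p_\ell$, and

$$f(X;u,v)=\mathbb E\big[\sigma(x_J^\top v)\mid X\big].\tag{8}$$

**A Geometric Picture.** For large $d$, the points $(t_\ell,s_\ell)$ of the dummy tokens fill the region $0\le s\le\alpha-t^2/2$ under a parabola. On this region the score is largest at $t=r$, where it equals $\phi$. The maximizer is a point of tangency for $\beta<\sqrt{2\alpha}$ and the right-hand corner otherwise, which accounts for the condensation transition. The secret token lies near $(c\mu,0)$, so it wins when $c\mu>\psi$.

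### 4.2 Representation of the Model and Its Risk

The predictions of Dohmatob [2025] for the output and the risk are

$$\bar f=p\,\sigma(x_{\ell_*}^\top v)+(1-p)\,\sigma(\rho r\sqrt d)=pS+(1-p)b,\tag{9}$$

$$\bar R=p^2H_1(1,\zeta,\rho)-2pH_2(\nu,\zeta,\rho)+H_1(1,0,\rho).\tag{10}$$

**Proposition 1.** *Assume Condition 1, and suppose that $|c\mu-\psi|\ge\delta$ for a fixed $\delta>0$. In the limit (2):*

- *(A) $f=\bar f+o(d^{m/2})$, almost surely and in $L^2$, and $R=\bar R+o(d^m)$.*
- *(B) If $c\mu>\psi$, all the errors in (A) are at most $e^{-\Omega(d)}$.*
- *(C) If $c\mu<\psi$ and $|\rho|r\ge\delta$, then $f=\bar f+o(1+|\bar f|)$ almost surely, and $R=\bar R+o(1+\bar R)$.*

*Proof Sketch.* The best dummy token has $t\approx r$ and score close to $\phi$, so its value is close to $b$. Comparing its score with that of the secret token determines $J$, and (8) gives the result. The full proof is in Appendices A and B. $\square$

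**Relation to the Original Statement.** The original reads $f\simeq\bar f$ and $R\simeq\bar R$ for all $u,v$. Its derivation multiplies an almost sure limit by $d^{m/2}$, which is the precision of (A). Its application to the optimality of the oracle needs an error $o(1)$, which (B) supplies. Part (C) covers the reading of $\simeq$ as a relative error.

For fixed overlaps, only two cases remain. If $c\mu=\psi$, even (A) can fail. If $c\mu<\psi$ and $\rho=0$, then (A) holds but the conclusion of (C) can fail. Section 5 settles both cases, and shows that neither restriction can be removed.

**Remark 1.** Dohmatob [2025] also mentions the sign link, which has degree $m=0$, and subexponential lengths $L\geq2$, for which $\alpha=0$. Our proof gives (B) and (C) for $m=0$, and (A) and (B) for $\alpha=0$. See the end of Appendix B.

## 5 The Boundary Cases

### 5.1 The Retrieval Threshold

At $c\mu=\psi$, formula (9) gives the secret token the weight $1/2$. In fact its weight $p_L$ is close to $0$ or to $1$, depending on the input. Let $\psi_d$ be defined by (4) with $\alpha_d=\log(L-1)/d$ in place of $\alpha$. With $\Phi$ the standard Gaussian distribution function, set

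$$\tilde p=\Phi\big(\sqrt d\,(c\mu-\psi_d)/\gamma\big).$$

**Proposition 2.** *Assume Condition 1. For all $u,v$, we have $\mathbb Ep_L=\tilde p+o(1)$ and $\mathbb E[p_L(1-p_L)]=o(1)$. Moreover, $f=p_LS+(1-p_L)b+o(d^{m/2})$ in $L^2$, and*

$$R=d^m\big[\tilde p\,\sigma(c\zeta)^2+(1-\tilde p)\,\sigma(\rho r)^2+o(1)\big].\tag{11}$$

The proof is in Appendix C.1.

**A Counterexample at the Threshold.** Take $\sigma(t)=t$, parameters with $\psi<c$, and $\mu=\psi/c$. Let $v$ be a unit vector in the plane of $u$ and $u_*$ that is orthogonal to $cu_*+ru$. Then $c\zeta=-\rho r$, and this number is nonzero because $v$ cannot be orthogonal to both $u$ and $u_*$. Since $p=1/2$, the terms of order $\sqrt d$ in (9) cancel, and $\bar R=O(1)$. However, (11) gives $R\sim\rho^2r^2d$.

### 5.2 Orthogonal Parameters and the Oracle Model

**Proposition 3.** *Assume Condition 1, $\rho=0$, and $c\mu\le\psi-\delta$ for a fixed $\delta>0$. With $G\sim\mathcal N(0,1)$,*

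$$R\to\mathbb E\big(\sigma(\gamma G)-\mathbb E\sigma(G)\big)^2+\Big(1-\frac r\beta\Big)\operatorname{Var}\sigma(G).\tag{12}$$

The proof is in Appendix C.2. The factor $1-r/\beta$ is the classical participation ratio of the REM, which also appears in the row risk of Yang [2026]. For the linear link, (12) gives $R\to\gamma^2+1-r/\beta$, whereas $\bar R\to\gamma^2$. The two limits differ whenever $\beta>\sqrt{2\alpha}$.

The oracle $(u_*,v_*)$ has $\mu=\nu=1$ and $\zeta=\rho=0$, so $\bar R=(1-p)^2\,\mathbb E\sigma(\gamma G)^2$ there. Propositions 1(B) and 3 give the following.

**Corollary 1.** *If $c>\psi$, then $R(u_*,v_*)\le e^{-\Omega(d)}$. If $c<\psi$, then $R(u_*,v_*)$ tends to the right side of (12), which is positive unless $\sigma\equiv0$.*

This confirms the phase transition in Proposition 2 of Dohmatob [2025] and corrects the value of the limit below it.

## 6 Concluding Remarks

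The mean-field description of softmax attention follows from comparing two tokens: the secret one and the best dummy. Once the scores carry Gumbel noise, the best dummy is a maximum of independent variables, and elementary tail bounds locate it.

**Limitations and Future Directions.** We treat the output and the risk, and do not address the optimization results of Dohmatob [2025]. An approximation of the risk does not by itself approximate its gradient. Since $\nabla_uf=\beta\sqrt d\,\operatorname{Cov}(x_J,\sigma(x_J^\top v)\mid X)$, two independent runs of the race may be a useful tool for that question.

# Appendix

## A The Best Dummy Token

Let $n=L-1$. For $\ell\le n$, the variables $t_\ell\sim\mathcal N(0,1/d)$ and $s_\ell$ are all independent. Let $K\le n$ be the dummy token with the largest score, and let $M=\beta t_K+s_K$ be that score.

**Proposition 4.** *For each fixed $\varepsilon>0$, w.o.p. $|t_K-r|\le\varepsilon$ and $|M-\phi|\le\varepsilon$. Every moment of $|t_K|$ is bounded in $d$.*

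*Proof.* Fix $0<\varepsilon<\beta r$. For $z\ge0$,

$$\tfrac12e^{-zd}\le\mathbb P(s_\ell>z)=1-\exp(-e^{-zd})\le e^{-zd}.\tag{13}$$

**Step 1: No token lies far above the parabola.** Put $h_\ell=t_\ell^2/2+\max(s_\ell,0)$. For $0<\theta<1$ we have $\mathbb Ee^{\theta dt_\ell^2/2}=(1-\theta)^{-1/2}$, and (13) gives $\mathbb Ee^{\theta d\max(s_\ell,0)}\le(1-\theta)^{-1}$. By a union bound and Markov's inequality,

$$\mathbb P(h_K>z)\le(1-\theta)^{-3/2}\,n\,e^{-\theta zd}.\tag{14}$$

Choosing $\theta$ with $\theta(\alpha+\varepsilon)>\alpha$ shows that $h_K\le\alpha+\varepsilon$ w.o.p. Choosing $\theta=1/2$ gives $\mathbb P(h_K>z)\le3e^{-z/4}$ for all $z\ge4(\log n)/d$, which bounds the moments of $|t_K|$.

**Step 2: Some token scores well.** Put $a=r-\varepsilon/\beta\in(0,r)$. A token with $t_\ell>a$ and $s_\ell>\alpha-r^2/2$ has score above $\phi-\varepsilon$. Let $\kappa$ be the probability that a given dummy satisfies both inequalities. The Gaussian tail bound $\mathbb P(t_\ell>a)\ge\Omega(d^{-1/2})e^{-a^2d/2}$ and (13) give

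$$n\kappa\ge\Omega(d^{-1/2})\,ne^{-\alpha d}\,e^{(r^2-a^2)d/2}.\tag{15}$$

This grows exponentially in $d$. No such token exists with probability $(1-\kappa)^n\le e^{-n\kappa}$, so $M\ge\phi-\varepsilon$ w.o.p.

**Step 3: Complete the square.** Since $r/\beta\le1$, we have $(r/\beta)M\le rt_K+\max(s_K,0)$. By the definition of $r$, we have $(\beta-r)(\alpha-r^2/2)=0$, which rearranges to $(r/\beta)\phi=\alpha+r^2/2$. Therefore

$$\frac{(t_K-r)^2}2\;\le\;h_K-\frac r\beta M+\frac{r^2}2\;=\;(h_K-\alpha)+\frac r\beta(\phi-M).\tag{16}$$

By Steps 1 and 2, w.o.p. each of the two terms on the right is at most $\varepsilon$. Then $|t_K-r|\le2\sqrt\varepsilon$. Their sum is nonnegative, so also $M\le\phi+\beta\varepsilon/r$. As $\varepsilon$ is arbitrarily small, the claim follows. $\square$

## B Proof of Proposition 1

Let $D=\sigma(x_K^\top v)$ be the value of the best dummy, and let $I=\mathbf 1\{J=L\}$. Then $\sigma(x_J^\top v)=IS+(1-I)D$, so (8) gives

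$$f-\bar f=\mathbb E\big[(I-p)(S-D)+(1-p)(D-b)\mid X\big].\tag{17}$$

**Step 1: The value of the best dummy.** The variables $x_\ell^\top(v-\rho u)$, $\ell\le n$, are independent of all the scores, because $v-\rho u\perp u$. Hence

$$D=d^{m/2}\sigma(\rho t_K+g),\qquad g=x_K^\top(v-\rho u)/\sqrt d\sim\mathcal N\big(0,(1-\rho^2)/d\big).$$

Fix $\varepsilon>0$ and put $\omega(\varepsilon)=\sup_{|z|\le\varepsilon}|\sigma(\rho r+z)-\sigma(\rho r)|$. By Proposition 4, w.o.p.

$$|D-b|\le\omega(\varepsilon)\,d^{m/2}.\tag{18}$$

The moment bound in Proposition 4 and $|\sigma(t)|\le C|t|^m$ give $\|D\|_4=O(d^{m/2})$. The same bound holds for $\|S\|_4$ and $|b|$.

**Step 2: The winner.** Since $t_L\sim\mathcal N(c\mu,\gamma^2/d)$, the secret score $\beta t_L-(\log\tau_L)/d$ is within $\beta\delta/3$ of $\beta c\mu$ w.o.p. By Proposition 4, $M$ is within $\beta\delta/3$ of $\beta\psi$ w.o.p. When both hold, $I=\mathbf 1\{c\mu>\psi\}$, and so by (5),

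$$|I-p|\le e^{-\beta\delta d}.\tag{19}$$

**Step 3: The output.** Let $\mathcal B$ be the event that (18) or (19) fails, and put

$$W=\mathbb E\big[(e^{-\beta\delta d}+\mathbf 1_{\mathcal B})(|S-D|+|D-b|)\mid X\big].$$

By (17), and by the inequalities of Jensen and Cauchy–Schwarz,

$$|f-\bar f|\le(1-p)\,\omega(\varepsilon)\,d^{m/2}+W,\qquad \|W\|_2\le\big(e^{-\beta\delta d}+\mathbb P(\mathcal B)^{1/4}\big)O(d^{m/2})\le e^{-\Omega(d)}.\tag{20}$$

By Markov's inequality and Borel–Cantelli, $W$ is also exponentially small almost surely.

**Step 4: The risk.** The pair $(S-b,\,T-b)$ has the law of $(\sigma_{\gamma,\zeta,\rho}(G_1),\,\sigma_{\gamma,0,\rho}(G_2))$. Expanding the square of $\bar f-T=p(S-b)-(T-b)$ gives $\mathbb E(\bar f-T)^2=\bar R$ exactly. Thus $\bar R=O(d^m)$, and by (3) and the triangle inequality,

$$\big|\sqrt R-\sqrt{\bar R}\big|\le\|f-\bar f\|_2.\tag{21}$$

The three claims now follow from (20) and (21).

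- (A) By continuity of $\sigma$, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $\rho\in[-1,1]$. Let $d\to\infty$ and then $\varepsilon\to0$.
- (B) Here $1-p\le e^{-\beta\delta d}$, so it suffices to take $\varepsilon=1$.
- (C) For $|z|\le\varepsilon\le\delta/2$, homogeneity gives $\sigma(\rho r+z)=(1+z/(\rho r))^m\sigma(\rho r)$. Hence $\omega(\varepsilon)d^{m/2}\le C\varepsilon|b|$, with $C$ depending only on $m$ and $\delta$. Also $\bar f-b=p(S-b)$ is exponentially small, so $|b|\le|\bar f|+o(1)$ almost surely and $|b|\le\sqrt{\bar R}+O(1)$. Let $d\to\infty$ and then $\varepsilon\to0$. $\square$

**The Extensions in Remark 1.** Continuity of $\sigma$ was used only for (A), so (B) and (C) hold for $m=0$. If $\alpha=0$, then $r=\phi=0$, and Step 1 of Appendix A gives $h_K\le\varepsilon$ w.o.p. Hence $|t_K|\le\sqrt{2\varepsilon}$ and $\beta t_1+s_1\le M\le\beta\sqrt{2\varepsilon}+\varepsilon$. So Proposition 4 still holds, and the rest of the proof is unchanged.

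## C Proofs for the Boundary Cases

### C.1 Proof of Proposition 2

**The Output.** Step 1 of Appendix B makes no assumption on $\mu$, and it gives $\|D-b\|_2=o(d^{m/2})$. The claim follows from

$$f-p_LS-(1-p_L)b=\mathbb E[(1-I)(D-b)\mid X].$$

**The Weight of the Secret Token.** With $\Lambda(z)=1/(1+e^{-z})$, we have $p_L=\Lambda(\beta dt_L-\log\sum_{\ell\le n}w_\ell)$. Given the dummy tokens, the argument of $\Lambda$ is Gaussian with density at most $1/(\beta\gamma\sqrt d)$. Since $\int_{\mathbb R}\Lambda(1-\Lambda)=1$, it follows that $\mathbb E[p_L(1-p_L)]\le1/(\beta\gamma\sqrt d)$.

To find $\mathbb Ep_L$, repeat Appendix A with $\alpha_d$ in place of $\alpha$, taking $\varepsilon=d^{-2/3}$ and $\theta=1-1/d$. At $z=\alpha_d+\varepsilon$, the right side of (14) is $O(d^{3/2}e^{-d^{1/3}})$. The right side of (15) is $e^{\Omega(d^{1/3})}$. By (16), $M=\beta\psi_d+O(d^{-2/3})$ with probability tending to one. Also $|s_L|\le d^{-2/3}$ with probability tending to one. As $t_L\sim\mathcal N(c\mu,\gamma^2/d)$,

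$$\mathbb Ep_L=\mathbb P(\beta t_L+s_L>M)=\tilde p+o(1).$$

**The Risk.** In $L^2$, we have $d^{-m/2}S=\sigma(c\zeta)+o(1)$ and $d^{-m/2}T=o(1)$. Therefore

$$d^{-m}R=\mathbb E\big(p_L\sigma(c\zeta)+(1-p_L)\sigma(\rho r)\big)^2+o(1).$$

Expanding the square and using the two estimates on $p_L$ gives (11). $\square$

### C.2 Proof of Proposition 3

Put $q_\ell=w_\ell/\sum_{k\le n}w_k$ and $f_2=\mathbb E[D\mid X]=\sum_{\ell\le n}q_\ell\,\sigma(x_\ell^\top v)$. By Steps 1 and 2 of Appendix B, $f-f_2=\mathbb E[I(S-D)\mid X]$ is exponentially small in $L^2$.

Since $\rho=0$, the values $\sigma(x_\ell^\top v)$, $\ell\le n$, are independent copies of $\sigma(G)$, and they are independent of the weights and of $T$. Hence

$$\mathbb E(f_2-T)^2=\mathbb E\big(\sigma(\gamma G)-\mathbb E\sigma(G)\big)^2+\operatorname{Var}\sigma(G)\;\mathbb E\sum_{\ell\le n}q_\ell^2.$$

The last expectation comes from a standard Gaussian integration by parts, as in Bovier and Kurkova [2002, Proposition 2.8]. Since $\partial q_\ell/\partial t_\ell=\beta d\,q_\ell(1-q_\ell)$ and $\operatorname{Var}t_\ell=1/d$,

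$$\mathbb Et_K=\sum_{\ell\le n}\mathbb E[t_\ell q_\ell]=\beta\Big(1-\mathbb E\sum_{\ell\le n}q_\ell^2\Big).$$

Proposition 4 gives $\mathbb Et_K\to r$. Thus $\mathbb E\sum_\ell q_\ell^2\to1-r/\beta$, which proves (12). $\square$
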